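\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathbb{D}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ST}{\mathcal{ST}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\round}[1]{\lfloor #1 \rfloor_\delta}

\title{One Edge at a Time:\\ A Short Proof that Sparse Transformers are Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Transformers let each token attend to only a few others. Yun et al.\ (2020) showed that, at a fixed width, they still approximate every continuous sequence-to-sequence function on a compact domain. Their proof encodes the input arithmetically in an idealized hardmax network and then tracks the error of a real network layer by layer. Later arguments avoid this computation, but rely on special properties of the attention map, such as analyticity. Is either kind of machinery needed? We give a short, self-contained proof of the full theorem that uses neither. The main observation is that one ReLU followed by one attention head can pass a token along any chosen connection without erasing any other token. The same proof shows that one head and one hidden neuron per layer suffice, and that the attention graph only has to be strongly connected.
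\end{abstract}

\section{Introduction}

A self-attention layer of a Transformer \cite{vaswani} compares all $n^2$ pairs of tokens in a sequence of length $n$. Sparse Transformers \cite{child,guo,zaheer} lower this cost by keeping only some of the pairs. The basic guarantee for these models is due to Yun, Chang, Bhojanapalli, Rawat, Reddi and Kumar \cite{sparse}. Under connectivity conditions on the sparsity patterns, networks with two heads of size one and four hidden neurons per layer are universal approximators in $L^p$. Their theorem holds in every token dimension, uses no auxiliary coordinates, and allows softmax to be replaced with any probability map that approaches hardmax under scaling.

The difficult part of the proof is the \emph{contextual mapping}, a network after which every token identifies both its own position and the whole quantized input. In \cite{sparse} this identifier is a specific number. One has to compute it with hardmax layers, prove that it is injective, and then show that real attention layers reproduce it accurately.

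However, the rest of the proof never needs to know what the identifiers are. It only needs them to be different. We show that this weaker goal can be reached directly with the real attention layers, one connection at a time.

\subsection{Summary of contributions}
\begin{itemize}
\item We give a short proof of the main theorem of \cite{sparse} in its full generality (\S~\ref{sec:proof} and Appendices~\ref{app:context}--\ref{app:quant}). It uses no earlier result on neural networks. The entire analysis of attention is one lemma about one edge (Lemma~\ref{lem:edge}).
\item The proof gives a somewhat stronger statement (Theorem~\ref{thm:main}). It needs one head instead of two, one hidden neuron instead of four, and neither self-connections nor a Hamiltonian path.
\item The leading term of the depth is the same as in \cite{sparse}, and only $2(n-1)$ attention layers are active, whatever the accuracy (\S~\ref{sec:proof}).
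\end{itemize}

\section{Preliminaries and related works}

This section fixes notation, recalls the model of \cite{sparse}, and reviews the existing proofs and the ideas we take from them.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. A \emph{sequence} is a matrix $X\in\R^{d\times n}$. Its column $X_k$ is the \emph{token} at \emph{position} $k$, and $X_{\mathcal S}$ is the submatrix of the columns in $\mathcal S\subseteq[n]$. The \emph{height} of a token $z$ is its first coordinate $e_1^Tz$. The matrix $\round{X}$ is obtained by rounding each entry of $X$ down to a multiple of $\delta$. For functions on a compact set $\sD\subset\R^{d\times n}$ we put
\[
\dist_p(f,g)=\Big(\int_{\sD}\|f(X)-g(X)\|_p^p\,dX\Big)^{1/p},
\]
where $\|\cdot\|_p$ is the entry-wise norm.

\subsection{Sparse Transformers}
Fix $P$ \emph{sparsity patterns}, given by nonempty sets $\cA_k^l\subseteq[n]$ for $k\in[n]$ and $l\in[P]$. Fix also a \emph{probability map} $\rho$, which sends each vector to a probability vector of the same length.\footnote{If $\rho$ is Borel, all functions below are measurable. For arbitrary $\rho$ the proof applies with the upper integral in $\dist_p$.} An attention layer with pattern $l$ and $h$ heads of size $m$, and a feed-forward layer with $r$ hidden neurons, update the tokens of a sequence $Z$ by
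\begin{align*}
Z_k&\mapsto Z_k+\sum_{i=1}^h W_O^iW_V^iZ_{\cA_k^l}\,\rho\big[(W_K^iZ_{\cA_k^l})^T(W_Q^iZ_k+b_Q^i)\big],\\
Z_k&\mapsto Z_k+W_2\,\relu(W_1Z_k+b_1),
\end{align*}
respectively. Here $W_V^i,W_K^i,W_Q^i\in\R^{m\times d}$, $W_O^i\in\R^{d\times m}$, $W_1\in\R^{r\times d}$ and $W_2\in\R^{d\times r}$. The biases $b_Q^i$ and $b_1$ are suppressed in the displayed formulas of \cite{sparse}, but both belong to that model and are used in its analysis.

A \emph{block} is an attention layer followed by a feed-forward layer, and successive blocks use the patterns $1,\dots,P$ cyclically. The class $\ST^{h,m,r}$ consists of the functions that add a positional embedding $E\in\R^{d\times n}$ to the input and then apply finitely many blocks.

\subsection{Existing proofs of universality}
\label{sec:related}
Earlier arguments fall into three groups.

The first group computes explicit identifiers by means of hardmax attention. Yun et al.\ \cite{dense} introduced this method for dense Transformers. It was adapted to general sparsity patterns in \cite{sparse}, and to patterns containing a star in \cite{zaheer}. Kim et al.\ \cite{kim} later built a contextual mapping from $2n$ attention layers.

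The second group exploits the particular form of the attention map. Kajitsuka and Sato \cite{kajitsuka} show that a single dense softmax layer can be a contextual mapping, and that a single hardmax layer cannot. Exact interpolation theorems are known for dense hardmax and softmax Transformers with $d\ge2$ \cite{alcalde}, and for softmax networks without feed-forward layers \cite{marcotte}. De Feo \cite{defeo} treats masked softmax attention using an enlarged embedding dimension.

The third approach, due to Cheng, Lin, Shen and Li \cite{cheng}, is the closest in scope, and is the simplest earlier route to sparse universality that we know. They use analyticity in the parameters to reduce the separation of tokens to the case of two inputs, and build on controllability results for residual networks \cite{control}. They already show that connectivity suffices without a Hamiltonian path, and their number of attention layers is the number of hops needed to connect all tokens. Their result for sparse attention assumes $d\ge2$ and a positive analytic kernel. It therefore leaves out cases covered by \cite{sparse}, such as $d=1$, top-$k$ softmax, and $\alpha$-entmax with $\alpha>1$.

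We borrow several ideas. The division into quantization, contextual mapping and value mapping, and the use of $E$ to give the positions disjoint ranges, come from \cite{dense,sparse}. In \cite{sparse} the input is also gathered at one position and then broadcast, with the largest token acting as the sender. Keeping the attention output small, so that each token stays recognizable, appears in \cite{kajitsuka}. Feed-forward and attention layers are used together to separate tokens in \cite{alcalde}. Our one-neuron operations (clipping, folding, and assigning values from the top down) are those of Lin and Jegelka \cite{lin}, and Lemmas~\ref{lem:value} and~\ref{lem:quant} adapt their technique. Our contribution is Lemma~\ref{lem:edge} and the proof organized around it.

\section{Universal approximation with one head and one neuron}

We now state the hypotheses and the theorem, and check that the theorem contains that of \cite{sparse}.

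\subsection{Conditions on the attention graph and the probability map}
The \emph{attention graph} has vertex set $[n]$, and a directed edge $j\to k$ whenever $j\in\cA_k^l$ for some $l\in[P]$.

\begin{assumption}
\label{as:graph}
The attention graph is strongly connected.
\end{assumption}

This condition cannot be dropped. If there is no path from $j$ to $k$, then the output at position $k$ never depends on $X_j$, so a function with $f(X)_k=X_j$ cannot be approximated on the unit cube. The condition on $\rho$ is Assumption~2 of \cite{sparse}.

\begin{assumption}
\label{as:rho}
For all $\zeta>0$ and $\eta\in(0,1]$ there is $t>0$ with the following property. If an entry $v_j$ of a vector $v$ of length at most $n$ exceeds all its other entries by at least $\zeta$, then $\rho[tv]_j\ge1-\eta$.
\end{assumption}

\subsection{The theorem}
\begin{theorem}
\label{thm:main}
Let $d,n\ge1$, and suppose that Assumptions~\ref{as:graph} and~\ref{as:rho} hold. Let $\sD\subset\R^{d\times n}$ be compact, let $f:\sD\to\R^{d\times n}$ be continuous, and let $1\le p<\infty$ and $\epsilon>0$. Then some $g\in\ST^{1,1,1}$ satisfies $\dist_p(f,g)\le\epsilon$.
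\end{theorem}

\subsection{Recovering the theorem of Yun et al.}
In terms of the attention graph, the conditions that \cite{sparse} places on the patterns are:
\begin{enumerate}
\item[(i)] $k\in\cA_k^l$ for all $k$ and $l$;
\item[(ii)] the graph has a Hamiltonian path;
\item[(iii)] for some $s$, every position is joined to every position by a walk of length $s$ whose $i$-th edge lies in the pattern of the $i$-th block.
\end{enumerate}
Condition (iii) alone implies Assumption~\ref{as:graph}. Padding with zero weights gives $\ST^{1,1,1}\subseteq\ST^{2,1,4}$. Hence we obtain their result.

\begin{corollary}[Theorem~1 of \cite{sparse}]
Under \textup{(i)--(iii)} and Assumption~\ref{as:rho}, for all $\sD,f,p,\epsilon$ as above, some $g\in\ST^{2,1,4}$ satisfies $\dist_p(f,g)\le\epsilon$.
\end{corollary}

In particular, all the patterns with $O(n)$ connections discussed in \cite{sparse} are covered. Theorem~\ref{thm:main} also applies to a directed cycle, which has exactly $n$ connections.

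\section{Proof and discussion}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
By a \emph{network} we mean a finite composition of attention layers with $h=m=1$ and feed-forward layers with $r=1$, in any order and with any of the $P$ patterns. A layer with zero weights is the identity. By inserting such layers, we can write every network as a composition of blocks that cycle through the patterns. Networks map bounded sets to bounded sets, because a head outputs a convex combination of its values. The feed-forward layers are the token-wise maps
\[
z\mapsto z+w\,\relu(u^Tz-b),\qquad u,w\in\R^d,\quad b\in\R,
\]
and they include all translations (take $u=0$ and $b=-1$).

Call a finite set $\sH$ of sequences \emph{separated} if there are pairwise disjoint compact intervals $I_1,\dots,I_n$, in any order on the line, such that the height of $H_k$ lies in $I_k$ for all $H\in\sH$ and $k\in[n]$.

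\paragraph{Step 1.} We reduce the problem to finitely many inputs. Since $\sD$ is bounded, we can choose a positive integer $R$ and an embedding $E$ such that
\[
(X+E)_k\in[(k-1)R,\,kR)^d\qquad\text{for all }X\in\sD\text{ and }k\in[n].
\]
Let $1/\delta$ be a positive integer. The set $\sH=\{\round{X+E}:X\in\sD\}$ is finite and separated, with $I_k=[(k-1)R,\,kR-\delta]$. For each $H\in\sH$ pick $X^H\in\sD$ with $\round{X^H+E}=H$, and define
\[
\overline f(X)=f(X^H),\qquad\text{where }H=\round{X+E}.
\]
The entries of $X$ and $X^H$ differ by less than $\delta$. By uniform continuity, we can fix $\delta$ so that $\dist_p(f,\overline f)\le\epsilon/2$.

\paragraph{Step 2.} We fit these inputs exactly, using two lemmas proved in Appendices~\ref{app:context} and~\ref{app:value}.

\begin{lemma}[Contextual mapping]
\label{lem:context}
For every separated set $\sH$ there is a network $g_{\rm c}$ such that the $n|\sH|$ tokens $g_{\rm c}(H)_k$, for $H\in\sH$ and $k\in[n]$, are all distinct.
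\end{lemma}

\begin{lemma}[Value mapping]
\label{lem:value}
Let $v_1,\dots,v_N\in\R^d$ be distinct, and let $v'_1,\dots,v'_N\in\R^d$ be arbitrary. Some composition of $N+1$ feed-forward layers sends $v_i$ to $v'_i$ for every $i$.
\end{lemma}

Follow $g_{\rm c}$ with the layers that send each $g_{\rm c}(H)_k$ to $f(X^H)_k$. The resulting network $T$ satisfies $T(H)=f(X^H)$ for all $H\in\sH$.

\paragraph{Step 3.} We round the input. Put $L=nR$. The next lemma is proved in Appendix~\ref{app:quant}.

\begin{lemma}[Quantization]
\label{lem:quant}
For each $\alpha\in(0,\delta)$ there is a network $q_\alpha$ such that, for every $Z\in[0,L)^{d\times n}$, we have $q_\alpha(Z)\in[0,2L]^{d\times n}$, and $q_\alpha(Z)=\round{Z}$ unless some entry of $Z-\round{Z}$ exceeds $\delta-\alpha$.
\end{lemma}

Let $g_\alpha(X)=T(q_\alpha(X+E))$, so that $g_\alpha\in\ST^{1,1,1}$. This function equals $\overline f$ on $\sD$ outside a set of measure at most $dnL^{dn}\alpha/\delta$. Its values on $\sD$ lie in $T([0,2L]^{d\times n})$, a bounded set that does not depend on $\alpha$. As $\overline f$ is bounded too, $\dist_p(\overline f,g_\alpha)\to0$ when $\alpha\to0$. Thus $\dist_p(f,g_\alpha)\le\epsilon$ for small $\alpha$. \qed

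\paragraph{How deep is the network?}
Suppose that $\sD\subset[0,1)^{d\times n}$, as in \cite{sparse}, so that we may take $R=1$. Each active attention layer costs at most $P$ blocks, counting those spent waiting for its pattern. The constructions give the following bounds on the number of blocks.
\begin{center}
\begin{tabular}{lccc}
\hline
& Quantization & Contextual mapping & Value mapping\\
\hline
Yun et al.\ \cite{sparse} & $dn/\delta$ & $P(n-1)/\delta^d+s$ & $n/\delta^{dn}$\\
This proof & $2dn/\delta+d$ & $2P(n-1)+1$ & $n/\delta^{dn}+1$\\
\hline
\end{tabular}
\end{center}

\subsection{Where the simplification comes from}
Two long parts of the proof in \cite{sparse} have no counterpart here. The first is the arithmetic showing that the shift operations produce an injective identifier, and that this identifier dominates all other terms during the broadcast. We instead add each message to its receiver with a very small coefficient. On a finite set, the old token can be recovered from the new one, and the message is their difference.

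The second is the passage from an idealized network to a real one, which requires a bound on the errors accumulated over all the attention layers. We choose each layer after the previous ones are fixed, for the finite set that they actually produce. Whatever $\rho$ does differently from hardmax simply becomes part of that set, so there is no error to carry forward.

For the same reason we need no regularity of $\rho$. The only parameter we perturb is an output weight, in which the layer is affine. This takes the place of the analyticity argument of \cite{cheng} and of the softmax estimates of \cite{kajitsuka}. Lemmas~\ref{lem:value} and~\ref{lem:quant} take the place of the controllability theory behind \cite{cheng}. We make no attempt to bound the weights or the numerical precision, which the theorem does not restrict.

\section{Conclusion}
The universality of sparse Transformers reduces to a local fact: on a separated set of inputs, one neuron and one head can pass a token along an edge while every position keeps what it already holds. Repeating this along two spanning trees gives a contextual mapping, and the rest is rounding and table lookup. This proves the theorem of \cite{sparse} at the smallest positive values of $h$, $m$ and $r$, under a connectivity condition that is also necessary.

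\appendix

\section{Proof of Lemma~\ref{lem:context} (contextual mapping)}
\label{app:context}
For two functions $A$ and $B$ of $H\in\sH$, we say that $A$ \emph{determines} $B$ if $A(H)=A(H')$ implies $B(H)=B(H')$. This relation is transitive. Here and in Appendix~\ref{app:value} we use that, for any finite subset of $\R^d$, there is $u\ne0$ such that $z\mapsto u^Tz$ is injective on it. Indeed, $u$ only has to avoid finitely many hyperplanes.

\subsection{One edge}
\begin{lemma}
\label{lem:edge}
Let $\sH$ be separated and let $j\in\cA_k^l$. There is a network $g$, consisting of one feed-forward layer and one attention layer, such that $g(\sH)$ is separated and
\begin{enumerate}
\item[\textup{(a)}] $g(H)_i$ determines $H_i$, for every $i\in[n]$;
\item[\textup{(b)}] $g(H)_k$ determines $H_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Put position $j$ on top.} Choose $b$ above $I_j$ and below every interval that lies above $I_j$. The layer $z\mapsto z-Ce_1\relu(e_1^Tz-b)$ changes only heights. It fixes those below $b$, and sends a height $x>b$ to $b-(C-1)(x-b)$. For large $C>1$, it thus carries the intervals above $I_j$ injectively onto disjoint intervals below all the others. Write $Z$ for the image of $H$. Then $Z_i$ determines $H_i$ for every $i$, and the sequences $Z$ form a separated set whose top interval is $I_j$. Fix $\zeta>0$ such that all its other intervals lie at least $\zeta$ below $I_j$.

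\emph{Read the top token.} Choose $u$ so that $u^TZ_j$ determines $Z_j$. At position $i$, the head with pattern $l$ and parameters $W_V=u^T$, $W_K=e_1^T$, $W_Q=0$, $b_Q=t$ outputs the number
\[
y_i(Z)=u^TZ_{\cA_i^l}\,\rho\big[t\,(e_1^TZ_{\cA_i^l})^T\big].
\]
Let $t$ be given by Assumption~\ref{as:rho} for $\zeta$ and some $\eta$. Position $k$ then puts weight at least $1-\eta$ on position $j$, so
\[
|y_k(Z)-u^TZ_j|\le\eta\max_{i}|u^T(Z_i-Z_j)|.
\]
There are finitely many $Z$. We can therefore fix $\eta$ so that the right side is always less than half the distance between any two distinct values of $u^TZ_j$. Then $y_k(Z)$ determines $u^TZ_j$, hence $Z_j$, hence $H_j$.

\emph{Store the result.} Take $W_O=ce_1$, so that
\[
g(H)_i=Z_i+c\,y_i(Z)\,e_1.
\]
The finitely many numbers $y_i(Z)$ do not depend on $c$. So for small $c>0$, the set $g(\sH)$ is separated by slightly enlarged intervals, and $Z_i\ne Z'_i$ implies $g(H)_i\ne g(H')_i$. Thus $g(H)_i$ determines $Z_i$, which gives (a). In particular, $g(H)_k$ determines the difference $g(H)_k-Z_k=c\,y_k(Z)\,e_1$, and therefore $y_k(Z)$. This gives (b).
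\end{proof}

\subsection{Gathering and broadcasting}
Using Assumption~\ref{as:graph}, we make two lists of edges. For each $i\ne1$, take the first edge of a shortest path from $i$ to $1$, and list these edges by decreasing length of the path. Next, for each $i\ne1$, take the last edge of a shortest path from $1$ to $i$, and list these edges by increasing length of the path. For every $i$, the first list contains the edges of a path from $i$ to $1$ in the order of the path. The second list likewise contains a path from $1$ to $i$.

Apply Lemma~\ref{lem:edge} to these $2(n-1)$ edges in turn. Each time, apply it to the image of $\sH$ under the layers built so far, which is again separated. Let $g_{\rm c}$ be the resulting network, and regard all intermediate tokens as functions of the original $H\in\sH$.

By (a), a position never loses anything that it determines. By (b), processing the edge $j\to k$ gives position $k$ everything that position $j$ determines. After the first list, position $1$ therefore determines every $H_i$, and so it determines $H$. After the second list, every position determines $H$. If now $g_{\rm c}(H)_k=g_{\rm c}(H')_{k'}$, then $k=k'$ because $g_{\rm c}(\sH)$ is separated, and consequently $H=H'$. \qed

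\section{Proof of Lemma~\ref{lem:value} (value mapping)}
\label{app:value}
Choose $u\ne0$ and renumber the points so that $u^Tv_1>\dots>u^Tv_N$. Take $C$ so large that the shifted targets $w_i=v'_i-Cu$ all satisfy $u^Tw_i<u^Tv_N$. We move $v_i$ to $w_i$ for $i=1,\dots,N$ in this order.

Before move $i$, the points are at $w_1,\dots,w_{i-1},v_i,\dots,v_N$. Among these, $v_i$ is the unique maximizer of $u^Tz$, so there is $b$ such that $v_i$ alone satisfies $u^Tz>b$. The layer
\[
z\mapsto z+\frac{w_i-v_i}{u^Tv_i-b}\,\relu(u^Tz-b)
\]
sends $v_i$ to $w_i$ and fixes the other points. After the $N$ moves, translate by $Cu$. \qed

\section{Proof of Lemma~\ref{lem:quant} (quantization)}
\label{app:quant}
We treat the $d$ coordinates one after another. To a coordinate $x$ we apply, for $a=L-\delta,L-2\delta,\dots,0$ in this order, the pair of feed-forward layers
\[
x\mapsto x-\relu(x-a),\qquad\text{then}\qquad x\mapsto x-\frac{L}{\alpha}\,\relu(x-a+\alpha).
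\]
The pair for $a$ fixes each point of $(-\infty,a-\alpha]$, sends all of $[a,\infty)$ to $a-L$, and is affine in between. In particular, it maps $[-L,L]$ into itself.

Suppose that $x\in[a,a+\delta-\alpha]$ for one of these grid points $a$. The earlier pairs fix $x$, and the pair for $a$ sends it to $a-L$. The later pairs fix $a-L$, because $a-L\le-\delta<-\alpha$. A final translation by $L$ therefore leaves this $x$ at $a=\round{x}$, and leaves every point of $[0,L)$ in $[0,2L]$. \qed

\end{document}
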